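# Quantum causal inference via semi-algebraic geometry: universality of the feasibility tests for unitary mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum functional causal structure is a fixed unitary acting on independent latent systems whose states are unknown. Its feasible set consists of the states, or outcome distributions, that it can produce on the observed systems. Lee and Spekkens catalogued small classical structures of this kind and proposed extending their feasibility tests to the quantum case. We show that the quantum tests are universal. Every connected open semi-algebraic set of states that has no cusps, stays away from the boundary of state space and contains the maximally mixed state is *exactly* the feasible set of some unitary. For any finite collection of finite-valued observed variables, every system of strict polynomial inequalities in general position with nonempty connected solution set is exactly a feasibility test. For a three-valued variable we classify the open feasible sets with no regularity hypothesis. As a consequence, we determine all possible shapes of product numerical ranges.

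## 1 Introduction

A causal hypothesis may fix the mechanism that produces the observed variables while leaving the distributions of the latent causes unknown. Lee and Spekkens [1] call such a hypothesis a *functional causal structure*. The observed distributions that it allows form a semi-algebraic set, which we call its *feasible set*. A description of this set by polynomial constraints is its *feasibility test*, and structures with the same feasible set are *observationally equivalent*. For two binary observed variables and a few latent bits, Ref. [1] computes these tests and arranges them in a catalogue.

Ref. [1] also sets out a quantum version of this programme. The latent variables become quantum systems in unknown states, and the mechanism becomes a unitary (see also [2]). Eliminating the unknown parameters again gives a test for each unitary. This leaves open what the quantum catalogue looks like. Which tests occur?

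We show that, under mild regularity conditions, every open set that passes the obvious necessary conditions occurs. For two binary observed variables, the feasible set can be a Euclidean ball, a knotted tube, or the probability tetrahedron with any number of small disjoint balls removed. The realization is exact and uses finitely many latent qubits. For a three-valued observed variable, we obtain the entire catalogue up to closure.

The difficulty is that no condition can be imposed on the latent states. Every product input must land in the prescribed set, although some inputs must come arbitrarily close to each point of its boundary. The output is affine in each latent state, and no ancilla of known state is available.

Our scheme has three steps. We first allow the mechanism to use known noise, and realize star-shaped pieces of the set. Here some latent qubits drive a polynomial map, while a random sample of the others is tested for consistency. We then join the pieces with an array of switch variables. Finally, we remove the known noise without changing the feasible set.

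## 2 Setting up the problem

Consider two latent qubits with Bloch vectors $a,a'$, and let an observed bit record whether they are found in the singlet state. This has probability $p=(1-a\cdot a')/4$, so for full-rank latent states the feasibility test is $0<p<1/2$. By contrast, a non-constant binary function of classical latent variables can be given any probability in $(0,1)$.

The singlet is never found in two copies of a pure state. Moreover, if $x,x'$ are the probabilities that the two qubits give $1$ in the computational basis, then

$$\frac{1-a\cdot a'}4\ \ge\ \frac{|a-a'|^2}8\ \ge\ \frac{(x-x')^2}2. \tag{1}$$

As a second example, take three latent qubits and measure $\Gamma=(\sigma_x^{\otimes3}+\sigma_y^{\otimes3}+\sigma_z^{\otimes3})/\sqrt3$. The three terms anticommute, so the outcomes are $\pm1$. In every product state,

$$|\langle\Gamma\rangle|=\frac1{\sqrt3}\Big|\sum_i a_ia_i'a_i''\Big|\le\frac1{\sqrt3}. \tag{2}$$

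Our constructions will use both measurements.

In general, a *quantum functional causal structure*, or simply a *structure*, consists of finite-dimensional latent systems $H_1,\dots,H_n$ and a unitary
$$U:H_1\otimes\dots\otimes H_n\to O\otimes E.$$
The system $E$ is discarded, and $O$ comprises all the observed systems. We consider two kinds of data.

* **Quantum data.** One learns the state of $O=\mathbb C^D$, where $D\ge2$. We write $\mathcal S$ for the set of density matrices on $O$.
* **Classical data.** The structure includes a projective measurement on $O$ with $k\ge2$ outcomes, and one learns their distribution. Equivalently, the structure is a projective measurement $\{\Pi_a\}$ on $\bigotimes_iH_i$. Now $\mathcal S$ is the probability simplex, viewed as the diagonal $k\times k$ density matrices.

The models of Ref. [1] are those with classical data, $k=4$, and all $\Pi_a$ diagonal in the computational basis.

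Let $\mathcal A$ be the affine hull of $\mathcal S$, with the trace-norm distance. Topological terms refer to $\mathcal A$, and $\mathcal S^\circ$ is the interior of $\mathcal S$. For a tuple $\rho=(\rho_1,\dots,\rho_n)$ of latent states, write $\Phi(\rho)\in\mathcal S$ for the data produced by $\rho_1\otimes\dots\otimes\rho_n$. As in Ref. [1], the latent states are taken to be nondegenerate, so the *feasible set* is
$$F(\Phi)=\{\Phi(\rho):\text{every }\rho_i\text{ has full rank}\}.$$
Allowing all latent states gives its closure.

There are three immediate constraints. First, $F(\Phi)$ is semi-algebraic, by the Tarski–Seidenberg theorem. Second, changing one latent state at a time joins any two of its points by at most $n$ line segments within the set. We say that a set admitting such a bound has *finite link diameter*. The closure of $F(\Phi)$ has this property too. Third, for quantum data, maximally mixed inputs show that $I/D\in F(\Phi)$.

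Call an open set $\Omega$ *cusp-free* if there is $r_0>0$ such that each point of $\Omega$ lies in a convex subset of $\Omega$ containing a ball of radius $r_0$. This is the usual interior cone condition. It holds for convex sets and for bounded Lipschitz domains.

Call polynomials $g_1,\dots,g_\nu$ on the simplex *in general position* if, at each point of $\mathcal S$, those of the functions $p_1,\dots,p_k,g_1,\dots,g_\nu$ that vanish there have linearly independent differentials on $\mathcal A$. By Sard's theorem, this holds after almost every shift of the constant terms of the $g_i$.

**Theorem 2.1 (Universality).** *Let $\Omega\subset\mathcal S^\circ$ be nonempty and open. Suppose that either*

*(a) $\Omega$ is cusp-free and $\overline\Omega\subset\mathcal S^\circ$, or*

*(b) the data are classical and $\Omega=\{p\in\mathcal S^\circ:g_1(p)>0,\dots,g_\nu(p)>0\}$, with the $g_i$ in general position.*

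*Then $\Omega$ is the feasible set of a structure if and only if it is connected, is semi-algebraic and, for quantum data, contains $I/D$. All latent systems can be taken to be qubits, apart from one of dimension $D$ when the data are quantum and $D$ is not a power of two.*

**Theorem 2.2 (Catalogue for three values).** *For classical data with $k=3$, a nonempty open subset of $\mathcal S^\circ$ is a feasible set if and only if it is semi-algebraic and has finite link diameter. The feasible set of any structure with three nonzero projectors has the same closure as one of these sets.*

## 3 Realizing a feasibility test locally

From now on, $\Omega$ denotes a nonempty open semi-algebraic subset of $\mathcal S^\circ$. A *noisy structure* is an arbitrary quantum channel $\Phi$ from $\bigotimes_iH_i$ with outputs in $\mathcal S$. It may toss known coins and prepare known states. Its feasible set is defined as before. All the noisy structures that we construct have qubit latents.

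We call $\Phi$ *sound* if $F(\Phi)\subset\Omega$. We say that it *covers* $y$ if there is a continuous map $s$, from a neighbourhood of $y$ to tuples of latent states, with $\Phi(s(z))=z$. These states need not have full rank. The points covered by $\Phi$ form an open set.

**Lemma 3.1.** *If $\Phi$ covers $y$, then $y\in F(\Phi)$.*

*Proof.* Restrict $s$ to a small closed ball about $y$. Form $s_t$ by mixing each latent state with weight $t>0$ of the maximally mixed state. For small $t$, the map $z\mapsto y+z-\Phi(s_t(z))$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(s_t(z))=y$. ∎

### 3.1 Star-shaped pieces and polynomial maps

Let $B\subset\Omega$ be a closed ball with centre $c$ and radius $r>0$. Put
$$A_B=\{a\in\mathcal A:\ \operatorname{int}\operatorname{conv}(\{a\}\cup B)\subset\Omega\}.$$
This is a semi-algebraic subset of $\overline\Omega$. It is closed, because an interior point of the convex hull stays interior when $a$ moves slightly. If it contains $a$, it contains all of $\operatorname{conv}(\{a\}\cup B)$. Thus, for any displacement $e$ within $\mathcal A$,

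$$a\in A_B,\quad 0\le\theta\le1,\quad\|e\|\le r(1-\theta)\quad\Longrightarrow\quad\theta a+(1-\theta)c+e\in A_B. \tag{3}$$

For large $N$, a polynomial map $P:[0,1]^m\to\mathcal A$ has a unique Bernstein expansion
$$P(x)=\sum_{K\in\{0,\dots,N\}^m}b_K\prod_{j=1}^m\binom N{K_j}x_j^{K_j}(1-x_j)^{N-K_j},\qquad b_K\in\mathcal A.$$
Call $P$ *physical* if, for some $N\ge1$, all the $b_K$ lie in $\mathcal S$. Each of the following conditions is sufficient.

1. $P$ takes its values in $\mathcal S^\circ$.
2. The data are classical, and each probability in $P$ is a monomial times a polynomial that is strictly positive on the cube.

Indeed, the coefficients of the monomial $x^\alpha$ are $\prod_j\binom{K_j}{\alpha_j}/\binom N{\alpha_j}$. Hence $b_K=P(K/N)+O(1/N)$ uniformly in $K$, which proves the first claim. The same estimate gives positive coefficients for a strictly positive scalar polynomial. Nonnegativity of the coefficients survives multiplication by a monomial and raising $N$, which proves the second.

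### 3.2 Simulating a polynomial map

To produce an event of probability $x^2$, one can measure two qubits with parameter $x$. If their parameters are actually $x$ and $x'$, the result $xx'$ differs from the square of their mean by $(x-x')^2/4$. By (1), a singlet test detects the discrepancy with probability at least of the same order. With enough tests, the detections can pay for the error through (3). The following proposition carries this out in general.

**Proposition 3.2.** *Let $P:[0,1]^m\to A_B$ be physical. Some sound noisy structure covers every point $(1-t)P(x)+tc$ with $x\in[0,1]^m$ and $0<t\le1$.*

*Proof.* Take $m$ pools of $M$ qubits and an integer $T\ge2$ with $N+2T\le M$. We choose $T$ and $M$ below. Shuffle each pool independently and uniformly. In pool $j$, measure the first $N$ qubits in the computational basis, and let $K_j$ be the number of ones. Apply the singlet test to each of the next $T$ disjoint pairs. *Accept* if no singlet is found in any pool. Output $b_K$ on acceptance, and $c$ otherwise.

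Call this channel $\Phi$. If all qubits of pool $j$ are in the state $\sqrt{1-x_j}\,|0\rangle+\sqrt{x_j}\,|1\rangle$, its output is $P(x)$. We show that, for suitable $T$ and $M$, every product input has its output in $A_B$.

*The error.* Fix a product input, and let $\theta>0$ be the acceptance probability. Call a qubit's probability of giving $1$ its parameter. Let $v_j$ be the variance of the $M$ parameters in pool $j$, and put $v=\max_jv_j$. Let $X_{jl}$ be the parameter in position $l\le N$ of pool $j$ after shuffling.

Given the shuffles, $K$ is independent of the tests, and the mean of $b_K$ is a polynomial $\tilde P(X)$. This polynomial does not depend on $M$ or $T$. It equals $P(x)$ when $X_{jl}=x_j$ for all $j,l$.

Condition on acceptance. By symmetry, the conditional mean $x_j$ of $X_{jl}$ does not depend on $l$. Its conditional variance is at most $\min(1,v_j/\theta)$. Expand $\tilde P$ about the conditional mean. The linear term averages to zero, so

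$$\Phi(\rho)=\theta P(x)+(1-\theta)c+e,\qquad\|e\|\le C\min(\theta,v), \tag{4}$$

where $C>0$ depends only on $\tilde P$.

*The rejection probability.* Consider a pool with $v_j=v$. Let $\mu$ be the mean singlet probability over its pairs of distinct qubits. By (1), $\mu\ge v$. The number $Y$ of singlets found in this pool satisfies
$$\mathbb EY=T\mu,\qquad \mathbb E\,Y(Y-1)\le T(T-1)\frac{M(M-1)}{(M-2)(M-3)}\,\mu^2.$$
The inequality follows by enlarging a sum over disjoint pairs to a sum over all pairs of pairs. Given $T$, choose $M$ so large that its right side is at most $T^2\mu^2$. The Cauchy–Schwarz inequality then gives $\Pr(Y>0)\ge T\mu/(1+T\mu)$. Hence $\theta\le1/(1+Tv)$, that is,

$$T\theta v\le1-\theta. \tag{5}$$

*Comparison.* Put $\theta_0=r/(C+r)$ and take $T\ge C/(r\theta_0)$. If $\theta\le\theta_0$, then $C\theta\le r(1-\theta)$. Otherwise (5) gives $Cv\le r(1-\theta)$. In both cases, (3) and (4) give $\Phi(\rho)\in A_B$.

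*Covering.* Add $1+\dim\mathcal A$ qubits and measure them in the computational basis. If the first gives $0$, run $\Phi$. Otherwise let the remaining bits select, as the output, a vertex of a small cube centred at $c$ and lying in the interior of $B$. The average output is $(1-t)\Phi(\rho)+tb$, where $t$ is the parameter of the first qubit and $b$ ranges affinely over the cube. Full-rank inputs have $t>0$, so this structure is sound. Fixing $t$ and the pure pool states, and varying $b$ about $c$, shows that it covers the stated points. ∎

We need two sources of polynomial maps. Both are proved in Appendix A. Inequalities between vectors are meant componentwise.

**Lemma 3.3.** *Each $A_B$ is the image of a cube $[0,1]^m$ under a polynomial map.*

**Lemma 3.4.** *Let $G(u,w)$ be a polynomial map with $G(0,0)=0$ and $\partial_wG(0,0)$ surjective. Put $R=\{u\ge0,\ G\ge0\}$. For each neighbourhood $V$ of the origin, there is a polynomial map from a cube into $V\cap R$ whose image contains all points of $R$ near the origin. Its $u$-components are positive multiples of coordinates of the cube.*

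## 4 Characterizing the observational equivalence classes

We now pass from local noisy structures to a single unitary. Both steps exploit the same fact: partly resetting the latent states creates a margin of safety inside $\Omega$.

Fix a tuple $\tau$ of full-rank states. For $\lambda\in[0,1]^n$, write
$$\rho^\lambda=\big((1-\lambda_i)\rho_i+\lambda_i\tau_i\big)_{i=1}^n,\qquad\ell=\min_i\lambda_i.$$

**Lemma 4.1.** *If $\Phi$ is sound, there are $\kappa>0$ and an integer $N\ge1$ such that, for all $\rho$ and $\lambda$,*
$$\operatorname{dist}\big(\Phi(\rho^\lambda),\mathcal A\setminus\Omega\big)\ge\kappa\ell^N.$$

*Proof.* For $0<t\le1$, minimize this distance over all $\rho$ and all $\lambda\in[t,1]^n$. The minimum is positive by compactness. It is a nondecreasing semi-algebraic function of $t$, so its Puiseux expansion at $0$ bounds it below by some $\kappa t^N$. ∎

### 4.1 Sufficiency of considering noisy structures

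**Proposition 4.2.** *Suppose that a sound noisy structure $\Phi$ covers $\Omega$, and that $I/D\in\Omega$ if the data are quantum. Then $\Omega$ is the feasible set of a structure.*

*Proof.* Suppose first that the data are quantum. By Lemma 3.1, $\Phi(\tau)=I/D$ for some full-rank $\tau$. Take $\kappa,N$ from Lemma 4.1, and fix $0<\eta<\min(\kappa/6,D^{-2})$.

*Adding resets.* Give each latent $H_i$ its own $2N$ registers, each consisting of $t$ new qubits. A register *fires* if its content in the computational basis is nonzero. Define a channel $\Psi$ that measures the registers, replaces the state of $H_i$ by $\tau_i$ if any of its registers fires, and applies $\Phi$. If $D$ is not a power of two, add an idle latent of dimension $D$. Let $H$ be the tensor product of all the latents so far.

On a product input $\xi$, we have $\Psi(\xi)=\Phi(\rho^\lambda)$, where $\lambda_i$ is the probability that $H_i$ is reset. Let $Q$ project onto the event that *all* registers fire, and put $Q^\perp=I-Q$ and $q=\operatorname{tr}Q\xi$. Then

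$$q\le\ell^{2N},\qquad\Psi(\xi)=\Psi(Q^\perp\xi Q^\perp)+qI/D. \tag{6}$$

Choose $t$ so large that $D$ divides $\dim H$ and $\operatorname{rank}Q^\perp\le\eta\dim H$.

*Dilating on a small subspace.* The restriction of $\Psi$ to $Q^\perp H$ has a Stinespring isometry whose environment has dimension at most
$$D\operatorname{rank}Q^\perp\le(\dim H)/D.$$
It therefore extends to a unitary $V:H\to O\otimes E$. Put $\Theta(\xi)=\operatorname{tr}_EV\xi V^\dagger$. This channel agrees with $\Psi$ on $Q^\perp H$ and sends $I/\dim H$ to $I/D$. Since $\|Q/\operatorname{tr}Q-I/\dim H\|\le2\eta$,

$$\|\Theta(Q/\operatorname{tr}Q)-I/D\|\le2\eta. \tag{7}$$

*Scrambling the complement.* Let $T_1,\dots,T_L$ be the unitaries that act as the identity on $Q^\perp H$ and as $\pm W$ on $QH$, where $W$ runs over the generalized Pauli operators on $QH$. Then

$$\frac1L\sum_gT_g\xi T_g^\dagger=Q^\perp\xi Q^\perp+q\,\frac Q{\operatorname{tr}Q}. \tag{8}$$

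Since $T_g-I=(T_g-I)Q$, we also have

$$\|T_g\xi T_g^\dagger-\xi\|\le2\|(T_g-I)\xi^{1/2}\|_2\le4\sqrt q, \tag{9}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

We draw $g$ from further latent qubits. By (2), measuring $\Gamma^{\otimes j}$ gives a sign with mean at most $3^{-j/2}$ in absolute value, on every product input. Take many such signs, with $j$ large, and read them as a binary integer modulo $L$. This is a projective measurement $\{R_g\}$ whose outcome probabilities satisfy $\sum_g|\pi_g-1/L|\le\eta$ on every product input.

Now apply the unitary $U=\sum_gVT_g\otimes R_g$ and discard everything except $O$. The output is $\Theta(\sum_g\pi_gT_g\xi T_g^\dagger)$. The numbers $\pi_g-1/L$ sum to zero, so by (9), replacing $\pi_g$ by $1/L$ changes the output by at most $4\eta\sqrt q$. Together with (6)–(8), this gives

$$\|\text{output}-\Phi(\rho^\lambda)\|\le4\eta\sqrt q+2\eta q\le6\eta\,\ell^N. \tag{10}$$

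Full-rank inputs have $\ell>0$. Since $6\eta<\kappa$, Lemma 4.1 shows that $U$ is sound. If all registers are set to zero, then $\lambda=0$, and (10) says that the output is exactly $\Phi(\rho)$. Thus $U$ covers $\Omega$, and Lemma 3.1 completes the proof for quantum data.

For classical data, choose a point $(m_1,\dots,m_k)/D$ of $\Omega$, with the $m_a$ integers and $D$ a power of two. Take a projective measurement $\{\Pi_a\}$ on $\mathbb C^D$ with ranks $m_a$. Follow $\Phi$ by the channel $p\mapsto\sum_ap_a\Pi_a/m_a$, which sends the chosen point to $I/D$. Carry out the construction above, with $\kappa,N$ taken for the original $\Phi$, and then measure $\{\Pi_a\}$. Measurement does not increase trace distance, so (10) holds for the outcome distribution and we conclude as before. ∎

### 4.2 Inductive scheme

Ref. [1] composes two models with one switch bit. That produces convex combinations of their outputs, which may leave $\Omega$. We instead use an array of switches, so that one model fades to a common point before the other becomes appreciable.

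**Lemma 4.3.** *Let $\Phi,\Phi'$ be sound noisy structures whose feasible sets meet. Some sound noisy structure covers every point that either of them covers.*

*Proof.* Write $y=\Phi(\tau)=\Phi'(\tau')$ with $\tau,\tau'$ of full rank. Let the latents be $H_1,\dots,H_n$ and $H'_1,\dots,H'_{n'}$, and choose $\kappa,N$ in Lemma 4.1 that work for both structures. As $L\to\infty$, the function $\min(t^L,1-t)/t^N$ tends to zero uniformly on $(0,1]$. So we can fix $L$ with

$$2\max(n,n')\min(t^L,1-t)<\kappa t^N\qquad(0<t\le1). \tag{11}$$

Add qubits and measure them to obtain bits $b_{ijl}$, for $i\le n$, $j\le n'$ and $l\le L$. Reset $H_i$ to $\tau_i$ unless $b_{ijl}=0$ for all $j,l$. Reset $H'_j$ to $\tau'_j$ unless $b_{ijl}=1$ for all $i,l$. An $H_i$ and an $H_j'$ cannot both escape being reset. Apply $\Phi$ if some $H_i$ escapes, and $\Phi'$ otherwise.

For every value of the bits, the channel that is not used would have output $y$. The output is therefore the sum of the outputs of the two channels, minus $y$. Within each channel the resets are independent, so the average output is
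$$\Phi(\rho^\lambda)+\Phi'(\rho'^{\lambda'})-y,$$
where $\lambda_i,\lambda_j'$ are the reset probabilities.

Take a full-rank input. Then $\ell=\min_i\lambda_i$ and $\ell'=\min_j\lambda_j'$ are positive, and by symmetry we may assume $\ell\le\ell'$. For all $i,j$,
$$1-\lambda_j'\le\prod_l\Pr(b_{ijl}=1)\le\lambda_i^L.$$
Also $1-\lambda_j'\le1-\ell$. Hence, by (11),
$$\|\Phi'(\rho'^{\lambda'})-y\|\le2\sum_j(1-\lambda_j')\le2n'\min(\ell^L,1-\ell)<\kappa\ell^N.$$
Lemma 4.1 shows that the output is in $\Omega$. Finally, setting all bits to $0$ recovers $\Phi$, and setting them all to $1$ recovers $\Phi'$. ∎

**Corollary 4.4.** *If $\Omega$ is connected and finitely many sound noisy structures together cover it, then a single one does.*

*Proof.* Their covered sets form a finite open cover of $\Omega$. As long as at least two are nonempty, two of them meet. Merge the corresponding structures using Lemmas 3.1 and 4.3, and repeat. ∎

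### 4.3 The universality theorem

*Proof of Theorem 2.1.* Necessity was shown in Section 2. By Corollary 4.4 and Proposition 4.2, it remains to cover $\Omega$ with finitely many sound noisy structures.

(a) Take a finite $r_0/2$-net of $\mathcal S$. Consider the closed balls $B$ of radius $r_0/3$ that are centred on the net and contained in $\Omega$. For each $y\in\Omega$, one of them satisfies $\operatorname{conv}(\{y\}\cup B)\subset\Omega$. This hull is compact, so $y$ is an interior point of $A_B$. Hence $y=(1-t)a+tc$ for some $a\in A_B$ and $0<t<1$.

By Lemma 3.3, $A_B$ is the image of a polynomial map. The map is physical because $A_B\subset\overline\Omega\subset\mathcal S^\circ$. Proposition 3.2 now gives the required structures, one for each ball.

(b) By compactness, it suffices to cover the points of $\Omega$ near a given $p\in\overline\Omega$. Let $u$ list the probabilities that vanish at $p$, and let $G$ list the $g_i$ that vanish there. Either list may be empty. Complete $u$ to affine coordinates $(u,w)$ centred at $p$. Near $p$, the set $\Omega$ is given by $u>0$ and $G>0$.

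By general position, all components of $u$ and $G$ have positive derivative in some common direction. On a small convex neighbourhood of $p$, they are strictly increasing in all nearby directions. Choose $c$ in this neighbourhood, displaced from $p$ in the common direction, and choose a small ball $B$ about $c$. Then every point of $\{u\ge0,\ G\ge0\}$ sufficiently close to $p$ lies in $A_B$.

General position also makes $\partial_wG(0,0)$ surjective. Lemma 3.4 therefore gives a polynomial map $P$ into $A_B$ whose image contains all points of $\Omega$ near $p$. If its image is small enough, $P$ is physical, since each probability in $u$ is a positive multiple of a coordinate and the others are positive. For $y\in\Omega$ near $p$, the point $y+\varepsilon(y-c)$ is in the image of $P$ for small $\varepsilon>0$. Proposition 3.2 thus covers $y$. ∎

Neither hypothesis in (a) can simply be omitted. The curved horn $\{0<x<\varepsilon,\ x^2<y<2x^2\}$ has infinite link diameter by Lemma B.1, and so does its product with a cube. These sets are not feasible.

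For the boundary hypothesis, take one observed qubit and consider the Bloch vectors $b$ with $|b|<1$ and $b_z<1/2$. This set is convex and contains $I/2$, but it is not feasible. Indeed, by extremality, any pure output $\phi$ arises from a pure product input. The condition $U(\psi_1\otimes\dots\otimes\psi_n)\in\phi\otimes E$ defines a complex algebraic subset of a product of projective spaces. Its projection to $\phi\in\mathbb{CP}^1$ is algebraic. So the closure of a feasible set contains either finitely many pure states or all of them.

### 4.4 Catalogue for a three-valued variable

Near a boundary point, an open semi-algebraic subset of the plane consists of finitely many sectors bounded by algebraic arcs. We call a sector of angle zero a *cusp*. With the $x$-axis along its tangent ray, it has the form
$$g_-(x)<y<g_+(x),\qquad x>0\text{ small},\qquad g_\pm(x)=o(x).$$
It is *straight* if $g_-\le0\le g_+$ near $0$. Appendix B shows that finite link diameter forces all cusps to be straight (Lemma B.1), and that there is no other local obstruction (Lemma B.2). To treat feasible sets that are not open, we need one further fact.

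**Lemma 4.5.** *Let $f$ map a product of semi-algebraic convex bodies to $\mathbb R^2$, affinely in each factor. Suppose that its image $S$ is not contained in a line. Then $S$ is the closure of its interior. If the interior is disconnected, then $f=c+hf_1$, where $c$ is a point, $h$ is a scalar polynomial taking both signs, the components of $f_1$ are coprime polynomials, and $h$ and $f_1$ depend on disjoint sets of factors.*

*Proof.* If $df$ had rank at most one everywhere, the Zariski closure of $S$ would be an irreducible curve containing a segment, hence a line. So the points of rank two are dense, which proves the first claim.

The closures of two distinct components of $\operatorname{int}S$ meet in a finite set, since a general point of a common arc would be interior to $S$. If $\operatorname{int}S$ is disconnected, some finite set therefore disconnects $S$. Its preimage disconnects the interior of the domain. Hence some fibre $f^{-1}(c)$ meets that interior in codimension one.

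Let $h$ be the greatest common divisor of the components of $f-c$, and put $f_1=(f-c)/h$. Coprime polynomials vanish together in codimension at least two, so $h$ has an interior zero. Comparing degrees shows that $h$ and $f_1$ are affine in each factor and depend on disjoint factors. If $h$ did not change sign, then varying one factor at a time from its interior zero would give $h\equiv0$. ∎

*Proof of Theorem 2.2.* The first statement follows from Section 2, Lemmas B.1 and B.2, Corollary 4.4 and Proposition 4.2.

For the second, let $S$ be the closure of the feasible set. Product states span the Hermitian operators and the three projectors are linearly independent, so $S$ is not contained in a line.

Suppose that $\operatorname{int}S$ is disconnected. Lemma 4.5 then gives $\Pi_a-c_aI=X\otimes R_a$, where $X$ and the $R_a$ are Hermitian and $X$ has eigenvalues of both signs. The $R_a$ commute because the $\Pi_a$ do. The joint eigenvalues of the left sides are the vectors $e_a-c$, where the $e_a$ are the vertices of the triangle. So each nonzero one of these vectors has a negative multiple among the others. This puts $c$ in the interior of an edge, and then the opposite vertex gives a contradiction.

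Thus $\operatorname{int}S$ is connected and has closure $S$. Its cusps are straight by Lemma B.1. It is therefore feasible, by Lemma B.2, Corollary 4.4 and Proposition 4.2. ∎

## 5 The shapes of product numerical ranges

The *product numerical range* of an operator $X$ on $H_1\otimes\dots\otimes H_n$ is the set of numbers $\langle\psi|X|\psi\rangle$, where $\psi$ is a unit product vector [3]. The ordinary numerical range is convex, by the Toeplitz–Hausdorff theorem. Applying this to one factor at a time shows that mixed product states give the same set.

**Theorem 5.1.** *As $n$, the dimensions and $X$ vary, the product numerical ranges are exactly the points, the closed segments, and the sets*
$$\overline\Omega\qquad\text{and}\qquad\{c+tz:\ -s\le t\le1,\ z\in\overline\Omega\},$$
*where $c\in\mathbb C$, $s>0$, and $\Omega\subset\mathbb C$ is nonempty, bounded, open, semi-algebraic and of finite link diameter.*

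*Proof.* Diagonal matrices give the points and segments. Given $\Omega$, enclose it in a triangle with vertices $z_a$. Theorem 2.2 gives projectors for which $X=\sum_az_a\Pi_a$ has range $\overline\Omega$. The operator $cI+\operatorname{diag}(-s,1)\otimes X$ gives the last type of set.

Conversely, let $S$ be a product numerical range that is not contained in a line. If $\operatorname{int}S$ is connected, the last paragraph of Section 4.4 shows that it is feasible inside a large triangle. It then has finite link diameter, and $S$ has the form $\overline\Omega$.

Otherwise write the expectation value as $c+hf_1$ using Lemma 4.5, scaled so that $h$ has range $[-s,1]$. Then $S=c+[-s,1]\cdot S'$, where $S'$ is the image of $tf_1$ for a new variable $t\in[0,1]$. The set $S'$ is again a product numerical range not contained in a line. It suffices to show that its interior is connected.

If it is not, Lemma 4.5 gives $tf_1=c'+h'f_2$. If $c'=0$, then $h'$ is a constant multiple of $t$ and does not change sign. If $c'\ne0$, then setting $t=0$ makes both $h'$ and $f_2$ constant. One of them does not involve $t$, and so is constant everywhere. Then either $h'$ does not change sign or $S'$ lies in a line. Each case is a contradiction. ∎

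In higher dimensions, we may place any semi-algebraic convex body in the interior of a simplex and apply Theorem 2.1(a). It follows that every such body is a linear image of the set of fully separable states of finitely many qubits.

## 6 Discussion

### 6.1 Future directions

We have not classified all feasible sets in dimension three or more. Sets satisfying equality constraints, general contact with the boundary of state space, and cusps remain to be understood.

Finite link diameter is no longer sufficient there. Consider an affine copy of
$$\{0<z<1,\ |x^2+y^2-1|<z^3/2\}.$$
Radial and vertical moves lead from any point to the unit circle at height $1/2$, so the link diameter is finite. Every segment in the closure that starts on the unit circle at height $0$ is vertical. If the set were feasible, the derivative of the output coordinate $x$ would therefore vanish at every input mapped to that circle. Every number in $[-1,1]$ would be a critical value, contrary to Sard's theorem.

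Our constructions also give no useful bound on the number of latent qubits. It would be interesting to bound this number in terms of the degree and geometry of the test.

### 6.2 Relevance to quantum foundations

With finite classical latent variables, the output is affine in each factor of a product of simplices, even when known noise is allowed. The closed convex hull of the feasible set is then a polytope. A Euclidean ball of distributions of two binary variables is thus a quantum feasible set but never a classical one. This separation concerns the family of data allowed by one mechanism, whereas a Bell inequality concerns a single data set and all mechanisms.

Two quantum effects drive the construction. The singlet test accepts a continuum of product inputs with certainty, but detects any disagreement between the factors. The measurement $\Gamma$ is random on every product input. Neither requires entanglement between the latent systems.

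### 6.3 Related work

The problem, and the use of switch variables to compose models, come from Ref. [1]. The closest mathematical work concerns product numerical ranges. Puchała et al. [3] established their basic properties and discussed examples with one and two holes. Li et al. [4] studied ranges of product operators, and Chen et al. [5] related joint product ranges to reduced density matrices. Helton and Spitkovsky [6] characterized the shapes of ordinary numerical ranges. Theorem 5.1 answers the corresponding question when the number of tensor factors is unrestricted. We know of no earlier exact realization theorem of this generality.

Polynomial images of balls were studied by Kubjas, Parrilo and Sturmfels [7], and by Fernando and Ueno [8], who assemble them from star-shaped pieces. Carbone and Fernando [9] characterized the images of balls under smooth semi-algebraic maps. Lemmas 3.3 and 3.4 are auxiliary results of this kind. Maps that are affine in each factor are more rigid, as the curved horn shows. Universality theorems are also known for Nash equilibria [10, 11]. There the equilibrium conditions select the admissible inputs, while here every input must be admitted.

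Several of our tools are borrowed. The singlet test is the swap test [12], and testing unentangled systems for equality is familiar from quantum proof systems [13]. Sampling from Bernstein coefficients is the basic device of Bernoulli factories [14], which have a quantum version [15]. The decomposition of a domain with the cone condition into star-shaped pieces is classical [16, §1.1.9].

# Appendices

## A Semi-algebraic sets and polynomial maps

We use standard properties of semi-algebraic sets from [17]. They have finitely many components. A semi-algebraic function of one variable has a convergent Puiseux expansion on a small interval $(0,\delta)$. A closed semi-algebraic set is a finite union of sets defined by non-strict polynomial inequalities.

We also use Hironaka's theorem [18] in the following form. For every irreducible compact real algebraic set $Y$, there is a regular map from a compact nonsingular real algebraic set to $Y$ whose image contains all nonsingular points of $Y$.

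*Proof of Lemma 3.3.* Replacing inequalities $g\ge0$ by equations $g=u^2$ expresses $A_B$ as a finite union of projections of compact real algebraic sets. Apply Hironaka's theorem to their irreducible components, and then inductively to the singular loci. This expresses $A_B$ as a finite union of regular images of compact nonsingular algebraic sets. Replace these sets by the graphs of the maps, and place the graphs in distinct parallel hyperplanes.

Their union $Z$ is a compact manifold, whose components may have different dimensions, and $\pi(Z)=A_B$ for an affine map $\pi$. Let the components of $G$ generate the ideal of polynomials vanishing on $Z$, and let $J$ be the Jacobian of $G$. Nonsingularity gives $\ker J(z)=T_zZ$ on $Z$. So $J$ is uniformly injective on the normal spaces of $Z$, and on any bounded set

$$\operatorname{dist}(x,Z)=O(|G(x)|). \tag{12}$$

The rank of $J$ is locally constant on $Z$, so the Moore–Penrose inverse $J(z)^+$ is bounded there. Introduce a matrix variable $W$, and let $(x,W)$ range over a box containing all the pairs $(z,J(z)^+)$. Put
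$$h=\varepsilon\big(|G|^2+|J-JWJ|^2\big),\qquad x'=x-WG,$$
where $G,J$ are evaluated at $x$, the norms are Euclidean, and $\varepsilon>0$ is small enough that $h\le1$ on the box.

Let $z\in Z$ be nearest to $x$. By (12), $G(x)=J(x)(x-z)+O(|G|^2)$. Therefore
$$G(x')=G-JWG+O(|G|^2)=(J-JWJ)(x-z)+O(|G|^2)=O(h).$$
Using (12) again gives $\operatorname{dist}(\pi(x'),A_B)\le Ch$ for a constant $C$.

Choose an integer $L\ge C/r$, and put
$$\theta=(1-h)^L,\qquad P=\theta\,\pi(x')+(1-\theta)c.$$
Since $1-\theta\ge Lh\theta$, we have $\theta Ch\le r(1-\theta)$. By (3), $P$ takes values in $A_B$. At $(z,J(z)^+)$ we have $h=0$ and $P=\pi(z)$, so $P$ is onto. Rescale the box to a cube. ∎

*Proof of Lemma 3.4.* Put $J=\partial_wG$, $W_0=J(0,0)^+$ and $v=W_0(1,\dots,1)^T$. Near the origin, each component of $G$ increases at rate at least $1/2$ as $w$ moves in the direction $v$. Introduce a vector $s$ and a matrix $W$, and put
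$$h=|G-s|^2+|I-JW|^2.$$
On a bounded neighbourhood of $(u,w,s,W)=(0,0,0,W_0)$, Taylor's theorem gives
$$G\big(u,w-W(G-s)\big)=s+(I-JW)(G-s)+O(|G-s|^2).$$
Each component of this differs from that of $s$ by at most $Ch$, for some constant $C$. Define
$$P(u,w,s,W)=\big(u,\ w-W(G-s)+2Chv\big).$$
Let the entries of $u,s$ range over $[0,\delta]$, and those of $w,W-W_0$ over $[-\delta,\delta]$. For small $\delta$, the image lies in $V$ and $G\circ P\ge s\ge0$. Every $(u,w)\in R$ near the origin is attained by taking $s=G$ and $W=J^+$. Rescale the box to a cube. ∎

## B Local analysis in the plane

Here $\mathcal S$ is a triangle. Near $p\in\partial\Omega$, the set $\partial\Omega\setminus\{p\}$ consists of finitely many arcs with Puiseux parametrizations. They cut a small punctured disc into sectors, each contained in $\Omega$ or disjoint from it. If there are no arcs, the punctured disc counts as a sector of angle $2\pi$.

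**Lemma B.1.** *All cusps of $\Omega$ are straight if $\Omega$ has finite link diameter. The same holds if $\Omega=\operatorname{int}\overline\Omega$ and $\overline\Omega$ has finite link diameter.*

*Proof.* Let $S$ be $\Omega$ or $\overline\Omega$, respectively. Suppose that a cusp at $p$ is not straight, and let
$$K=\{0\le x\le\delta,\ g_-(x)\le y\le g_+(x)\}$$
with $\delta$ small. Then $K$ contains no nondegenerate segment ending at $p$. A segment in $S$ cannot cross either bounding arc. In the first case the arcs are outside $S$, and in the second the adjacent sectors are. So a segment in $S$ starting in $K\setminus\{p\}$ can leave $K\setminus\{p\}$ only at $x=\delta$.

Suppose that $z_j\in K\setminus\{p\}$, $z_j\to p$ and $[z_j,z_j']\subset S$. The lengths of these segments tend to zero, since otherwise initial pieces of fixed length would subconverge to a segment in $K$ ending at $p$. Thus $z_j'\to p$, and eventually $z_j'\in K\setminus\{p\}$. By iteration, boundedly many segments cannot join all the $z_j$ to a fixed point of $\Omega$. This contradicts finite link diameter. ∎

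**Lemma B.2.** *If all cusps of $\Omega$ are straight, finitely many sound noisy structures cover $\Omega$.*

*Proof.* Every open triangle in $\Omega$ is covered by a sound structure. One measured qubit decides whether to output the first vertex, and a second chooses between the other two. By compactness of $\overline\Omega$, it remains to cover each sector near its apex $p$.

*Step 1: sectors of positive angle.* Finitely many triangles with vertex $p$ cover, near $p$, any closed range of directions strictly inside the sector. So for each side $\gamma$ of the sector, we need only cover the points between $\gamma$ and some interior ray. If $\gamma$ is a segment, another triangle suffices. Assume that it is not.

Choose affine coordinates $(\xi,\eta)$ at $p$, with the positive $\xi$-axis tangent to $\gamma$ and the positive $\eta$-axis along a nearby interior ray. Then $\gamma$ is a graph $\eta=\phi(\xi)$ over $\xi\ge0$. Extend $\phi$ to $\xi<0$ as a large multiple of $|\xi|$. It is Lipschitz, and near $p$ its strict epigraph lies in the sector.

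Take $c$ on the positive $\eta$-axis near $p$, and a small ball $B$ about it. Segments from points sufficiently near $p$ to points of $B$ are steeper than the graph. So all such points on or above the graph lie in $A_B$. Also, each point near $p$ strictly between $\gamma$ and the ray lies on an open segment from $c$ to a point of $\gamma$ near $p$. By Proposition 3.2, it suffices to find a physical map whose image contains an initial arc of $\gamma$ and lies near $p$, on or above the graph.

For this, use affine coordinates $(x,y)$ at $p$ that include all probabilities vanishing at $p$. Parametrize $\gamma$ as $(\pm t^\alpha,\psi(t))$ for $t\ge0$, where $\psi$ is a nonzero convergent algebraic power series of order $\beta$. Let $f(t,Y)$ be the minimal polynomial of $\psi$, with denominators cleared, and let $e$ be the order of $\partial_Yf(t,\psi(t))$. Take $n>\max(\alpha,\beta,e)$ and write $\psi=\psi_n+t^n\chi$, with $\psi_n$ a polynomial and $\chi(0)=0$. Taylor expansion about $Y=\psi(t)$ shows that
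$$G(t,w)=t^{-n-e}f\big(t,\psi_n(t)+t^nw\big)$$
is a polynomial, equal to $w-\chi(t)$ times an analytic function that is nonzero at the origin.

Consider the polynomial map
$$(t,w)\longmapsto\big(\pm t^\alpha,\ \psi_n(t)+t^nw\big). \tag{13}$$
It sends $t=0$ to $p$. For $t>0$ it is an open embedding that takes $w=\chi(t)$ to $\gamma$. For small $t$ and $w$, its values have $\xi>0$, since $n>\alpha$. So the two signs of $G$ correspond to the two sides of the graph of $\phi$. Change the sign of $G$ if necessary, so that $G>0$ lies above it.

Apply Lemma 3.4 with $u=t$, and compose with (13). Each probability vanishing at $p$ is either $t^\alpha$, or $t^\beta$ times a polynomial that is positive near the origin. The other probabilities are positive. The composite is therefore physical, and it has the required image.

*Step 2: half-cusps.* A straight cusp consists of one or two *half-cusps*, each lying between the tangent ray and a curved arc. If there are two, it also contains the ray.

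For a half-cusp, take the $x$-axis along the ray and point the $y$-axis toward some point of the half-cusp. By convexity, $\mathcal S$ contains a small square $[0,\varepsilon]^2$. Near $p$, the half-cusp is $0<y<g(x)$. Choose an integer $L$ larger than the leading Puiseux exponent of $g$. For small $\delta$, the function
$$\varphi(\xi)=\big(g(\delta\xi)/g(\delta)\big)^{1/L}$$
is increasing and concave on $[0,1]$.

The set $C=\{0<\xi<1,\ 0<\eta<\varphi(\xi)\}$ is convex, so all its sectors have positive angle. It lies inside the triangle with vertices $(0,0),(3,0),(0,3)$. Apply Step 1 and Corollary 4.4 in this triangle to obtain a noisy structure that is sound for $C$ and covers $C$. Its outcome is a random vertex $(X,Y)$ of the triangle.

Run $L$ independent copies, and output the point
$$\Big(\frac\delta L\sum_iX_i,\ \ g(\delta)\prod_iY_i\Big),$$
which lies in $\mathcal S$ when $\delta$ is small. On full-rank inputs, the copies have means $(\xi_i,\eta_i)\in C$. Let $\bar\xi$ be the average of the $\xi_i$. The mean output is $(\delta\bar\xi,\ g(\delta)\prod_i\eta_i)$. Concavity and the arithmetic–geometric mean inequality give
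$$0<g(\delta)\prod_i\eta_i<g(\delta)\,\varphi(\bar\xi)^L=g(\delta\bar\xi),$$
so the structure is sound. To cover a point $(x,y)$ of the half-cusp with $x<\delta$, give every copy the mean $(x/\delta,(y/g(\delta))^{1/L})$.

*Step 3: the tangent ray.* If there are two half-cusps, the cusp contains $\{0<x<\delta,\ |y|<x^L\}$ for some $L$ and $\delta$. Measure $L+1$ qubits to obtain bits $X_1,\dots,X_L$ and a sign $\sigma$. Output
$$\Big(\frac\delta L\sum_iX_i,\ \ \sigma\delta^L\prod_iX_i\Big),$$
which lies in $\overline\Omega\subset\mathcal S$. The arithmetic–geometric mean inequality shows that this structure is sound. Giving all the $X_i$ mean $x/\delta$ and $\sigma$ mean $y/x^L$ covers the stated region, including the ray. ∎
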